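\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[A converse of the transversality theorem on linear perturbations]
{A converse of the transversality theorem on\\ linear perturbations and its applications}
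\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a $C^2$ function $g$ on $\R^m$, the linear functions $\pi$ such that $g+\pi$ is not a Morse function form a $\sigma$-compact set of Lebesgue measure zero. We prove that for $m\geq 2$ every $\sigma$-compact set of measure zero arises in this way, up to a fixed countable union of algebraic hypersurfaces. Moreover, it can be made exactly the set of $\pi$ for which $g+\pi$ has a critical point with zero Hessian. With $C^{1,1}$ functions, every set of measure zero can be covered by bad perturbations. We also treat the corank strata of $C^r$ mappings on $n$-manifolds, for $r$ in the range of the transversality theorem. There, $n/(r-1)$ is the exact packing dimension below which every set can be covered by bad perturbations. Applications to height functions and to optimization are given.
\end{abstract}

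\maketitle

\section{Introduction}\label{sec:intro}

A transversality theorem asserts that the bad members of a family of mappings are rare. Mather \cite{Mather} proved such a theorem for the linear projections of a submanifold. Ichiki \cite{IchikiG,IchikiT} did so for the mappings $(g+\pi)\circ f$, where $f$ is an embedding or an immersion, $g$ is a given mapping and $\pi$ runs over the space $\LL(\R^m,\R^\ell)$ of linear mappings. In these results, the set of bad $\pi$, which we call the \emph{bad set}, has Lebesgue measure zero. In \cite{IchikiR}, Ichiki replaced Lebesgue measure by Hausdorff measures, and used the new estimates to show that certain sets are never bad sets.

This leads to the opposite question: \emph{which sets can consist of bad perturbations?} For Morse functions of one variable, the question is taken up in \cite[Section~4]{IchikiR}. There the Cantor set is realized as the bad set of a $C^2$ function, by integrating a $C^1$ function with prescribed critical values supplied by Norton \cite{Norton}. Sets of critical values in one variable are described in detail by Bates and Norton \cite{BN}. In several variables, the bad set of $g$ is the set of critical values of $\nabla g$. A mapping with prescribed critical values is then of no use unless it is a gradient. Nor does Sard's theorem always have a converse: by \cite{Yokoyama}, it has none for real $C^n$ functions on $n$-manifolds with $n\geq 2$.

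Our first result is a converse in every dimension $m\geq 2$ (Theorem~\ref{thm:main}). Outside a fixed countable union of algebraic hypersurfaces, the bad set of a $C^2$ function on $\R^m$ can be any $\sigma$-compact set of measure zero. If only critical points with zero Hessian are counted, no hypersurfaces have to be excluded. For $C^{1,1}$ functions, every set of measure zero is contained in a bad set (Theorem~\ref{thm:null}).

We then consider the general setting of \cite{IchikiR}, with a source of dimension $n$ and mappings of class $C^r$. Every set of packing dimension less than $n/(r-1)$ is contained in a bad set. On the other hand, for $r$ in the range of the transversality theorem, there is one compact set of packing dimension $n/(r-1)$ in which all bad sets are meagre (Theorem~\ref{thm:threshold}). It follows that, in this range, $C^2$ functions with $n=m$ are the only case in which bad sets can cover every compact set of measure zero.

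Our functions are built on nested balls or cubes, as in the examples of Whitney \cite{Whitney} and Kaufman \cite{Kaufman}. That method by itself loses a constant factor at each scale, and so needs a margin in the dimension. To reach all sets of measure zero, we prove that any $N$ slopes in the unit ball can be attained on $N$ disjoint balls of radius $cN^{-1/m}$ inside the unit ball, with a bound on the Hessian independent of $N$ (Lemma~\ref{lem:assign}). The balls are positioned by solving an assignment problem. Here we use classical ideas of Minty, Moreau and Rockafellar on monotone sets \cite{Minty,Moreau,Rockafellar}, and, for non-compact sets, the theorem of Brenier and McCann \cite{Brenier,McCann}. For related problems on Lipschitz mappings without the gradient constraint, see \cite{ACP,Gaspar}.

The paper is arranged in the following way. Section~\ref{sec:main} contains the statements, and Section~\ref{sec:prelim} collects the tools. Theorems~\ref{thm:main} and~\ref{thm:null} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:threshold} in Section~\ref{sec:threshold}. Sections~\ref{sec:height} and~\ref{sec:opt} give applications to height functions and to optimization.

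\section{The main theorems}\label{sec:main}

Manifolds are second countable and have no boundary. A set is \emph{null} if it has Lebesgue measure zero, and \emph{$\sigma$-compact} if it is a countable union of compact sets. We write $\HH^s$ for the $s$-dimensional Hausdorff measure.

Let $X$ be a $C^r$ manifold of dimension $n\geq 1$, where $r\geq 2$ is an integer. Let $f:X\to V$ be a $C^r$ immersion into an open set $V\subset\R^m$, and let $g:V\to\R^\ell$ be a $C^r$ mapping. For $1\leq k\leq\min\{n,\ell\}$, let $S^k\subset\LL(\R^n,\R^\ell)$ be the manifold of linear mappings of rank $\min\{n,\ell\}-k$. Let $S^k(X,\R^\ell)$ be the corresponding submanifold of the jet space $J^1(X,\R^\ell)$. Put $e=n-\codim S^k$ and
\[
\Sigma_k(f,g)=\{\pi\in\LL(\R^m,\R^\ell)\mid j^1((g+\pi)\circ f)\text{ is not transverse to }S^k(X,\R^\ell)\}.
\]

\begin{proposition}[\cite{IchikiT,IchikiR}]\label{prop:known}
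The set $\Sigma_k(f,g)$ is null if
\begin{equation}\label{eq:range}
r\geq\max\{e,0\}+2.
\end{equation}
More precisely, $\HH^s(\Sigma_k(f,g))=0$ for $s\geq m\ell-1+\frac{e+1}{r-1}$ if $e\geq 0$, and for $s>m\ell+e$ if $e<0$.
\end{proposition}

We begin with the case where $\ell=1$ and $f$ is the identity of $\R^m$. We identify $\pi\in\LL(\R^m,\R)$ with the vector $a$ such that $\pi(x)=-\ip{a}{x}$. Set
\[
\Sigma(g)=\{\nabla g(x)\mid \det D^2g(x)=0\},\qquad
\Sigma^\flat(g)=\{\nabla g(x)\mid D^2g(x)=0\}.
\]
Thus $\Sigma(g)=\Sigma_1(\mathrm{id},g)$ consists of those $\pi$ for which $g+\pi$ is not a Morse function. Its subset $\Sigma^\flat(g)$ consists of those for which $g+\pi$ has a critical point with zero Hessian.

Let $\A\subset\R^m$ be the union of the zero sets of all non-zero polynomials with rational coefficients. It has Hausdorff dimension $m-1$. A linear function lies outside $\A$ exactly when its coefficients are algebraically independent over $\Q$.

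\begin{theorem}\label{thm:main}
Let $m\geq 2$. For a subset $E$ of $\LL(\R^m,\R)$, the following are equivalent.
\begin{enumerate}
\item[$(\alpha)$] The set $E$ is $\sigma$-compact and null.
\item[$(\beta)$] There is a $C^2$ function $g:\R^m\to\R$ with $\Sigma^\flat(g)=E$.
\item[$(\gamma)$] There is a $C^2$ function $g:\R^m\to\R$ with
\[
E=\Sigma^\flat(g)\subset\Sigma(g)\subset E\cup\A.
\]
\end{enumerate}
In particular, a set containing $\A$ is the bad set $\Sigma(g)$ of some $C^2$ function if and only if it is $\sigma$-compact and null.
\end{theorem}

A $C^1$ function is of class $C^{1,1}$ if its gradient is Lipschitz. For such a function, we define $\Sigma(g)$ and $\Sigma^\flat(g)$ by the same formulas, where $x$ runs over the points at which $\nabla g$ is differentiable.

\begin{theorem}\label{thm:null}
Let $m\geq 1$. A subset $E$ of $\LL(\R^m,\R)$ is null if and only if $E\subset\Sigma(g)$ for some $C^{1,1}$ function $g:\R^m\to\R$. In this case, $g$ can be chosen so that $E\subset\Sigma^\flat(g)$.
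\end{theorem}

We now return to the general setting. If $N(E,\delta)$ is the least number of balls of radius $\delta$ covering a bounded set $E$, then the \emph{upper box dimension} of $E$ is $\limsup_{\delta\to0}\log N(E,\delta)/\log(1/\delta)$. The \emph{packing dimension} $\dim_P E$ of an arbitrary set $E$ is the infimum of the numbers $s$ such that $E$ is covered by countably many compact sets of upper box dimension at most $s$. It is not smaller than the Hausdorff dimension (see \cite{Falconer}).

\begin{theorem}\label{thm:threshold}
Let $1\leq n\leq m$, $1\leq k\leq\min\{n,\ell\}$ and $r\geq 2$.
\begin{enumerate}[$(1)$]
\item Let $f:\R^n\to\R^m$ be the standard inclusion. If $E\subset\LL(\R^m,\R^\ell)$ satisfies
\[
\dim_P E<\frac{n}{r-1},
\]
then $E\subset\Sigma_k(f,g)$ for some $C^r$ mapping $g:\R^m\to\R^\ell$.
\item Suppose that \eqref{eq:range} holds. Then there is a compact set $K\subset\LL(\R^m,\R^\ell)$ with $\dim_P K=n/(r-1)$ such that $K\cap\Sigma_k(f,g)$ is meagre in $K$ for all $X$, $V$, $f$ and $g$ as above.
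\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:class}
Fix $n,m,\ell,k,r$ as in Theorem~\ref{thm:threshold}, satisfying \eqref{eq:range}. Every compact null subset of $\LL(\R^m,\R^\ell)$ is contained in some $\Sigma_k(f,g)$ if and only if $n=m$, $\ell=1$ and $r=2$.
\end{corollary}

\begin{remark}\label{rem:main}
\leavevmode
\begin{enumerate}[(1)]
\item We do not know whether $\A$ can be omitted from $(\gamma)$. In our construction, it accounts for degenerate critical points with non-zero Hessian, such as the folds of $\nabla g$.
\item In Theorem~\ref{thm:main}, one cannot require the Hessian of $g$ to be locally H\"older continuous, even if $E$ is compact and has Hausdorff dimension zero (Proposition~\ref{prop:holder}). For the same reason, packing dimension cannot in general be replaced by Hausdorff dimension in Theorem~\ref{thm:threshold}~(1). Nor can one require $g$ to be convex (Proposition~\ref{prop:convex}).
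\item Theorem~\ref{thm:threshold}~(2) is itself a transversality theorem, and the dimension in it does not depend on $m$, $\ell$ or $k$. For instance, consider $C^{11}$ functions on $\R^{10}$. Proposition~\ref{prop:known} finds a Morse perturbation in any set of Hausdorff dimension greater than $9.1$. Theorem~\ref{thm:threshold} gives a fixed compact set of packing dimension $1$ which always contains one, and shows that no set of smaller packing dimension does.
\end{enumerate}
\end{remark}

\section{Preliminaries for the proofs of the main theorems}\label{sec:prelim}

We denote by $B(x,t)$ the closed ball, by $|E|$ the Lebesgue measure, and by $\omega$ the measure of $B(0,1)\subset\R^m$. Outside Section~\ref{sec:threshold}, the letter $C$ stands for constants which depend only on $m$. We fix a $C^\infty$ function $\chi$ which equals $1$ on $B(0,1)$ and is supported in the interior of $B(0,2)$.

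In this section and the next, convex functions take values in $(-\infty,\infty]$, are lower semicontinuous and are not identically $\infty$. We write $\partial\varphi$ for the subdifferential of $\varphi$ and $\varphi^*$ for its Legendre transform. Recall that $p\in\partial\varphi^*(z)$ if and only if $z\in\partial\varphi(p)$.

\begin{proposition}\label{prop:tools}
\leavevmode
\begin{enumerate}[$(1)$]
\item \textup{(\cite[Theorem~24.8]{Rockafellar})} Let $z_i,p_i\in\R^m$ for $1\leq i\leq N$. Suppose that $\sum_i\ip{p_i}{z_{\sigma(i)}}\leq\sum_i\ip{p_i}{z_i}$ for every permutation $\sigma$. Then some convex function $\varphi$ satisfies $p_i\in\partial\varphi(z_i)$ for all $i$.
\item \textup{(\cite{Moreau}, \cite[Section~31]{Rockafellar})} For a convex function $\varphi$, the function
\[
\widetilde\varphi(x)=\min_{z}\left(\varphi(z)+\tfrac12\norm{x-z}^2\right)
\]
is of class $C^1$, and $\nabla\widetilde\varphi(x)=p$ if and only if $p\in\partial\varphi(x-p)$. Both $\nabla\widetilde\varphi$ and $\mathrm{id}-\nabla\widetilde\varphi$ are $1$-Lipschitz.
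\item \textup{(\cite{Brenier,McCann})} For a non-empty bounded open set $U\subset\R^m$, there is a convex function $v$, differentiable almost everywhere in $U$, such that $\nabla v$ pushes the normalized Lebesgue measure of $U$ forward to that of $B(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[{\cite[3.4.3]{Federer}}]\label{prop:federer}
Let $Y$ be a $C^q$ manifold of dimension $\kappa\geq 1$, where $q\geq 1$, and let $P:Y\to\R^d$ be a $C^q$ mapping. Then $\HH^{\kappa/q}(P(\{y\mid dP_y=0\}))=0$.
\end{proposition}

We also need two elementary facts.

\begin{lemma}\label{lem:glue}
\leavevmode
\begin{enumerate}[$(1)$]
\item Let $w_1,w_2,\ldots$ be $C^{1,1}$ functions on $\R^m$ with pairwise disjoint supports and $\Lip\nabla w_i\leq L$. Then $\sum_i w_i$ is of class $C^{1,1}$, and its gradient $\sum_i\nabla w_i$ is $2L$-Lipschitz.
\item Suppose that $\Lip\nabla h\leq 1$ and $\norm{p-\nabla h(y)}\leq t$, where $t>0$. Then there is a function $w$, supported in $B(y,2t)$, such that $\Lip\nabla w\leq C$ and $\nabla(h+w)=p$ on $B(y,t)$. If $h$ is of class $C^\infty$, then so is $w$.
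\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two given points meet at most two of the supports. Hence the gradients of the partial sums are $2L$-Lipschitz. They converge pointwise, and therefore locally uniformly.

(2) Put $u(x)=h(y)+\ip{p}{x-y}-h(x)$. On $B(y,2t)$ we have $\Lip\nabla u\leq1$, $\norm{\nabla u}\leq 3t$ and $|u|\leq 6t^2$. Thus $w(x)=\chi((x-y)/t)u(x)$ has the required properties.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:null}}\label{sec:proof}

Until the proof of Theorem~\ref{thm:main}, we allow any $m\geq 1$.

\begin{definition}
A \emph{block} is a $C^{1,1}$ function $h$ supported in $B(0,1)$, together with at most countably many triples $(x_i,t_i,p_i)$, such that the balls $B(x_i,t_i)$ are pairwise disjoint subsets of $B(0,1/2)$ and $\nabla h=p_i$ on $B(x_i,t_i)$. It is \emph{finite} if there are finitely many triples and $h$ is of class $C^\infty$.
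\end{definition}

The next lemma is the main step. Its radius has the largest order which the volume permits, however the slopes are distributed.

\begin{lemma}\label{lem:assign}
There is $c>0$, depending only on $m$, with the following property. For any points $p_1,\ldots,p_N\in B(0,1)$, not necessarily distinct, there is a finite block with triples $(x_i,t,p_i)$, $1\leq i\leq N$, such that $t=cN^{-1/m}$ and $\Lip\nabla h\leq C$.
\end{lemma}

\begin{proof}
Put $\tau=(10\sqrt m\,N^{1/m})^{-1}$. A cubic lattice in $[0,m^{-1/2}]^m$ provides points $z_1,\ldots,z_N\in B(0,1)$ at mutual distances at least $5\tau$. Number them so that $\sum_i\ip{p_i}{z_i}$ is as large as possible. Take $\varphi$ from Proposition~\ref{prop:tools}~(1), and set
\[
y_i=z_i+p_i\in B(0,2).
\]
By Proposition~\ref{prop:tools}~(2), we have $\nabla\widetilde\varphi(y_i)=p_i$. The $1$-Lipschitz mapping $\mathrm{id}-\nabla\widetilde\varphi$ sends $y_i$ to $z_i$, so
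\[
\norm{y_i-y_j}\geq\norm{z_i-z_j}\geq 5\tau\qquad(i\neq j).
\]

Mollifying $\widetilde\varphi$, we get a $C^\infty$ function $h_0$ with $\Lip\nabla h_0\leq 1$ and $\norm{\nabla h_0(y_i)-p_i}\leq\tau$. Apply Lemma~\ref{lem:glue}~(2) in each of the disjoint balls $B(y_i,2\tau)$. The result is a $C^\infty$ function $h_1$ with $\Lip\nabla h_1\leq C$ and $\nabla h_1=p_i$ on $B(y_i,\tau)\subset B(0,3)$. Since $\norm{\nabla h_1(y_1)}\leq 1$, we have $\norm{\nabla h_1}\leq C$ on $B(0,6)$. Hence
\begin{equation}\label{eq:cut}
h(x)=\tfrac16\,\chi(2x)\bigl(h_1(6x)-h_1(0)\bigr)
\end{equation}
is the required function, with $x_i=y_i/6$ and $t=\tau/6$.
\end{proof}

Put $c_1=\omega(c/2)^m$.

\begin{lemma}\label{lem:cover}
Let $E\subset B(0,1)$ be a non-empty compact set, $q$ a positive integer and $\theta>0$. If $q|E|<c_1\theta^m$, then there is a finite block with $\Lip\nabla h\leq C$ and triples $(x_i,t,p_i)$ such that each point of $E$ lies in $B(p_i,\theta t)$ for at least $q$ indices $i$.
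\end{lemma}

\begin{proof}
As $E$ is compact, its $\delta$-neighborhood $E_\delta$ satisfies $q|E_\delta|<c_1\theta^m$ for some $\delta>0$. Take a maximal $\delta$-separated subset of $E$, and list each of its points $q$ times as $p_1,\ldots,p_N$. Comparing volumes, we obtain
\[
N\omega(\delta/2)^m\leq q|E_\delta|<\omega(c\theta/2)^m.
\]
Thus $\delta<\theta cN^{-1/m}$, and Lemma~\ref{lem:assign} gives the block.
\end{proof}

\begin{lemma}\label{lem:step}
For every non-empty null set $E\subset B(0,1)$, there is a block with $\Lip\nabla h\leq C$ and $E\subset\bigcup_iB(p_i,t_i/2)$. If $E$ is compact, the block can be taken finite.
\end{lemma}

\begin{proof}
For compact $E$, this is Lemma~\ref{lem:cover} with $q=1$ and $\theta=1/2$.

In general, put $\theta=(60\sqrt m)^{-1}$ and fix $0<\eta<c_1\theta^m$. Choose an open set $U$ with $E\subset U\subset B(0,2)$ and $|U|\leq\eta\omega$, and take $v$ from Proposition~\ref{prop:tools}~(3). Being convex and finite almost everywhere in $U$, the function $v$ is finite and locally Lipschitz on $U$. Its gradient lies in $B(0,1)$ almost everywhere there, so $\varnothing\neq\partial v(p)\subset B(0,1)$ for all $p\in U$.

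Set $h_0=\widetilde{v^*}$ and $F=\nabla h_0$. Then $F(x)=p$ if and only if $x-p\in\partial v(p)$. Therefore the open set $W=F^{-1}(U)$ is contained in $B(0,3)$, and $F(W)=U$. Let $Q\subset W$ be compact. If $v$ is differentiable at $p\in F(Q)$, then $\nabla v(p)\in(\mathrm{id}-F)(Q)$. Since $\mathrm{id}-F$ is $1$-Lipschitz, we get
\[
\frac{|F(Q)|}{|U|}\leq\frac{|(\mathrm{id}-F)(Q)|}{\omega}\leq\frac{|Q|}{\omega},
\qquad\text{hence}\qquad |F(Q)|\leq\eta|Q|.
\]

Write $W$ as a countable union of closed cubes with disjoint interiors. Let $Q$ be one of them, with center $y$, side $5\sigma$ and diameter $R=5\sqrt m\,\sigma$. The compact set $R^{-1}(F(Q)-F(y))$ lies in $B(0,1)$ and has measure at most $\eta$. Lemma~\ref{lem:cover} with $q=1$ gives a finite block for it, with function $h_Q$ and triples $(x_i,t,p_i)$. By Lemma~\ref{lem:glue}~(2), modify $h_0$ in $B(y,2\sigma)$ so that its gradient is $F(y)$ on $B(y,\sigma)$. Then add $R\sigma\,h_Q((x-y)/\sigma)$.

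Doing this for all $Q$, we obtain a function $h_1$ with $\Lip\nabla h_1\leq C$ by Lemma~\ref{lem:glue}~(1). Its gradient equals $F(y)+Rp_i$ on $B(y+\sigma x_i,\sigma t)$, and the balls with centers $F(y)+Rp_i$ and radius $R\theta t=\sigma t/12$ cover $F(Q)$. On the boundary of $Q$ we have $\nabla h_1=F\in B(0,2)$, so $\norm{\nabla h_1}\leq C$ on $B(0,6)$. Define $h$ by \eqref{eq:cut}. Since the sets $F(Q)$ cover $U$, the function $h$ and all the triples
\[
\bigl((y+\sigma x_i)/6,\ \sigma t/6,\ F(y)+Rp_i\bigr)
\]
form the required block.
\end{proof}

\begin{proposition}\label{prop:bounded}
Let $E\subset\R^m$ be a non-empty bounded null set. Then there is a compactly supported $C^{1,1}$ function $g$ with $\Lip\nabla g\leq C$ and $E\subset\Sigma^\flat(g)$. If $E$ is compact, then $g$ can be taken of class $C^2$, and of class $C^\infty$ outside a compact set $Z$ such that $D^2g=0$ on $Z$ and $\nabla g(Z)=E$.
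\end{proposition}

\begin{proof}
Using the scaling $g\mapsto R^2g(\cdot/R)$, we may assume $E\subset B(0,1)$. We define \emph{cells} of level $j=0,1,\ldots$. A cell of level $j$ is a triple $(x,t,p)$, with \emph{source ball} $B(x,t)$ and \emph{target ball} $B(p,2^{-j}t)$, whose target ball meets $E$. The only cell of level $0$ is $(0,1,0)$.

Given a cell $(x,t,p)$ of level $j$, put $R=2^{-j}t$. Apply Lemma~\ref{lem:step} to $R^{-1}((E\cap B(p,R))-p)$, and let $h$ and $(x_i,t_i,p_i)$ be the resulting block. To the cell we attach the function
\[
w(y)=Rt\,h((y-x)/t).
\]
It is supported in the source ball, and $\Lip\nabla w\leq C2^{-j}$. The \emph{children} of the cell are those triples $(x+tx_i,\,tt_i,\,p+Rp_i)$ whose target balls at level $j+1$ meet $E$. These balls have radius $Rt_i/2$, so they cover $E\cap B(p,R)$. The source balls of the children are disjoint subsets of $B(x,t/2)$.

Let $g_j$ be the sum of the functions attached to the cells of level $j$. By Lemma~\ref{lem:glue}~(1), $\Lip\nabla g_j\leq C2^{-j}$. As $g_j$ vanishes outside $B(0,1)$, we also have $|g_j|+\norm{\nabla g_j}\leq C2^{-j}$. Thus $g=\sum_jg_j$ is of class $C^{1,1}$. By induction, $\nabla(g_0+\dots+g_{j-1})=p$ on the source ball of a cell $(x,t,p)$ of level $j$. On this ball we therefore have
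\begin{equation}\label{eq:cell}
\norm{\nabla g-p}\leq C2^{-j},\qquad \Lip\bigl(\nabla g|_{B(x,t)}\bigr)\leq C2^{-j}.
\end{equation}

Consider a sequence of cells $(x^j,t^j,p^j)$, $j\geq0$, each a child of the preceding one. Their source balls shrink to a point $z$ which is interior to all of them. By \eqref{eq:cell}, $\nabla g(z)=\lim p^j$, and $\nabla g$ is differentiable at $z$ with derivative zero. For any $a\in E$, we can choose such a sequence with $a$ in every target ball. Hence $E\subset\Sigma^\flat(g)$.

If $E$ is compact, we use finite blocks throughout. Then every $g_j$ is of class $C^\infty$, and the series converges in the $C^2$ norm. Let $Z_j$ be the union of the source balls of level $j$, and let $Z=\bigcap_jZ_j$. The sets $Z_j$ are compact, so the series is locally finite outside $Z$. Each $z\in Z$ arises from a sequence of cells as above. Thus $D^2g(z)=0$. Moreover $\nabla g(z)\in E$, because $E$ is closed and meets all target balls.
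\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
If $g$ is of class $C^{1,1}$, then $\Sigma(g)$ is null by the area formula \cite[3.2.3]{Federer} for $\nabla g$. Conversely, write a null set $E$ as a countable union of bounded sets, and apply Proposition~\ref{prop:bounded} to each of them. Translate the resulting functions so that their supports form a disjoint and locally finite family, and add them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $(\gamma)$ implies $(\beta)$. For a $C^2$ function $g$, both $\Sigma^\flat(g)$ and $\Sigma(g)$ are continuous images of closed sets, and they are null by Sard's theorem. So $(\beta)$ implies $(\alpha)$, and the last assertion will follow from $(\gamma)$.

Assume $(\alpha)$. If $E$ is empty, take $g(x)=\norm{x}^2$. Otherwise, write $E$ as a countable union of non-empty compact sets, and add translates of the functions of Proposition~\ref{prop:bounded} as in the preceding proof. We obtain a $C^2$ function $G_0$ and a closed set $Z$ such that $G_0$ is of class $C^\infty$ on $\Omega=\R^m\setminus Z$, $D^2G_0=0$ on $Z$, and $\nabla G_0(Z)=E$. It remains to correct $G_0$ on $\Omega$.

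Put $\norm{w}_x=|w(x)|+\norm{\nabla w(x)}+\norm{D^2w(x)}$ and $b(x)=\dist(x,Z)^2$. If a $C^2$ function $w$ on $\Omega$ satisfies $\norm{w}_x\leq 2b(x)$, then its extension by zero is of class $C^2$ on $\R^m$, with vanishing $2$-jet on $Z$.

The $2$-jets with zero Hessian form a submanifold of $J^2(\Omega,\R)$ of codimension $m(m+1)/2>m$. By Thom's jet transversality theorem \cite[Chapter~II]{GG}, there is a $C^\infty$ function $G_1$ on $\Omega$ such that $\norm{G_1-G_0}_x<b(x)$ and $D^2G_1(x)\neq0$ for all $x\in\Omega$.

Choose balls $B(y_i,\rho_i)\subset\Omega$, $i\geq 1$, with rational centers and radii, which form a locally finite family in $\Omega$ and whose interiors cover $\Omega$. Set
\[
\psi_i(x)=\max\{\rho_i^2-\norm{x-y_i}^2,0\}^3,\qquad \phi_i=\psi_i\Big/\sum_j\psi_j.
\]
The $\phi_i$ form a $C^2$ partition of unity. By the Weierstrass theorem, there are polynomials $P_i$ with rational coefficients such that
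\[
\norm{\phi_i(P_i-G_1)}_x<2^{-i}\min\{b(x),\norm{D^2G_1(x)}\}\qquad(x\in\Omega).
\]
Define $g=\sum_i\phi_iP_i$ on $\Omega$ and $g=G_0$ on $Z$. Then $g$ is of class $C^2$, it has the same $2$-jet as $G_0$ on $Z$, and $D^2g$ has no zero in $\Omega$. Hence $\Sigma^\flat(g)=E$.

Finally, let $x\in\Omega$ satisfy $\det D^2g(x)=0$. Every $\psi_i$ which vanishes at $x$ has zero $2$-jet there, and the others are polynomials near $x$. So $g$ has the same $2$-jet at $x$ as a rational function $H$ with rational coefficients which is regular at $x$. In particular, $\nabla g(x)$ belongs to the set $S$ of critical values of $\nabla H$. By the Tarski--Seidenberg theorem, $S$ is described by sign conditions on finitely many non-zero polynomials with rational coefficients. A point of $S$ at which none of them vanishes would be an interior point of $S$, which contradicts Sard's theorem. Thus $S\subset\A$, and $\Sigma(g)\subset E\cup\A$.
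\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}~$(1)$]
We first prove the following assertion.
\begin{enumerate}
\item[$(*)$] Let $E'\subset\LL(\R^n,\R^\ell)$ be a compact set of upper box dimension less than $n/(r-1)$. Then there is a compactly supported $C^r$ mapping $h:\R^n\to\R^\ell$ such that every $A\in E'$ equals $dh_x$ at some point $x$ with $d^2h_x=0$.
\end{enumerate}
Choose $\alpha>r-1$ and $s<n/\alpha$ such that $s$ exceeds the upper box dimension of $E'$. Then choose $0<\lambda\leq1/2$ with $4^n\lambda^{n/\alpha-s}<1$. For $j\geq 0$, let $T_j$ be a maximal $\lambda^j$-separated subset of $E'$, so that $\#T_j=O(\lambda^{-js})$. We regard the sets $T_j$ as disjoint. To each $v\in T_{j+1}$ assign a parent $v'\in T_j$ with $\norm{v-v'}\leq\lambda^j$, and put $v'=0$ for $v\in T_0$.

For $v\in T_j$ and $i\geq j$, let $N_i(v)$ be the number of descendants of $v$ in $T_i$, with $N_j(v)=1$. Define $t_v>0$ by
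\[
t_v^n=\sum_{i\geq j}4^{n(i-j)}\lambda^{in/\alpha}N_i(v).
\]
By the choice of $\lambda$, the series converges and $\max_{v\in T_j}t_v\to0$. Moreover,
\[
t_v\geq\lambda^{j/\alpha},\qquad\sum_{u'=v}t_u^n\leq(t_v/4)^n.
\]

We choose cubes $Q_v\subset\R^n$ with side $t_v$ and center $x_v$. For $v\in T_0$, take any disjoint cubes. Given $Q_v$, round the numbers $t_u$ with $u'=v$ up to numbers of the form $2^{-i}t_v$. Cubes with these sides have total volume at most $(t_v/2)^n$. Taken in decreasing order of size, they fit without overlapping, as dyadic subcubes, into the concentric cube $\frac12Q_v$. We place the cubes $Q_u$ inside them.

Let $\psi$ be a $C^\infty$ function supported in $(-\frac12,\frac12)^n$ and equal to $1$ near $[-\frac14,\frac14]^n$. Put
\[
h_j(x)=\sum_{v\in T_j}\psi\left(\frac{x-x_v}{t_v}\right)(v-v')(x-x_v).
\]
The summands have disjoint supports, so the $C^r$ norm of $h_j$ is $O(\lambda^{j(1-(r-1)/\alpha)})$. Thus $h=\sum_jh_j$ converges in the $C^r$ norm.

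Let $A\in E'$. The sets $\{v\in T_j\mid\norm{v-A}\leq2\lambda^j\}$ are finite and non-empty, and the parent of an element of one of them belongs to the preceding one. By K\"onig's lemma, there are $v_j\in T_j$ with $v_{j+1}'=v_j$ and $v_j\to A$. The cubes $Q_{v_j}$ shrink to a point $x$ which lies in every $\frac12Q_{v_j}$. Near $x$, each $h_j$ is affine with linear part $v_j-v_j'$. Hence $dh_x=A$ and $d^2h_x=0$, which proves $(*)$.

Now fix $A_0\in S^k$. The set $\{A_0-\pi\circ f\mid\pi\in E\}$ is covered by countably many compact sets as in $(*)$. Translate the corresponding mappings far apart, add them, and compose the sum with the projection $\R^m\to\R^n$ to obtain $g$. For each $\pi\in E$, the mapping $x\mapsto d((g+\pi)\circ f)_x$ takes the value $A_0$ at a point where its derivative vanishes. Since $\codim S^k>0$, we have $\pi\in\Sigma_k(f,g)$.
\end{proof}

For the second part, we use the following lemma. A \emph{copy} of a set $G\subset\R^d$ is a set $q+\delta G$ with $q\in\R^d$ and $\delta>0$.

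\begin{lemma}\label{lem:baire}
Let $G\subset\R^d$ be a compact set containing the origin. There is a compact set $K\supset G$, with the same upper box dimension as $G$, such that $K\cap S$ is meagre in $K$ for every $\sigma$-compact set $S$ which contains no copy of $G$.
\end{lemma}

\begin{proof}
We may assume $G\subset B(0,1)$. Let $D_0$ be a countable dense subset of $K_0=G$. For $j\geq 1$, choose $q_j\in D_{j-1}$ and put
\[
K_j=K_{j-1}\cup(q_j+2^{-j}G),\qquad D_j=D_{j-1}\cup(q_j+2^{-j}D_0).
\]
By a diagonal enumeration, we arrange that every point of $\bigcup_jD_j$ is chosen infinitely often. Let $K$ be the closure of $\bigcup_jK_j$. It lies within distance $2^{-j}$ of $K_j$, so
\[
N(K,2^{1-j})\leq(j+1)N(G,2^{-j}).
\]
This gives the assertion on the dimension. Every non-empty relatively open subset of $K$ contains a copy of $G$. Hence a compact set containing no copy of $G$ meets $K$ in a nowhere dense subset of $K$.
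\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}~$(2)$]
Identify $\LL(\R^m,\R^\ell)$ with $\R^d$, where $d=m\ell$. For a non-empty set $I\subset\{1,\ldots,d\}$, let $\R^I$ be the corresponding coordinate subspace, and put
\[
s_I=\min\left\{\#I,\frac{n}{r-1}\right\}.
\]
Choose a compact set $G_I\subset\R^I$ which contains the origin, has upper box dimension $s_I$ and satisfies $\HH^{s_I}(G_I)>0$. For instance, take the self-similar set generated by the corner subcubes of the unit cube with ratio $2^{-\#I/s_I}$ (see \cite[Chapter~9]{Falconer}). Apply Lemma~\ref{lem:baire} to $G=\bigcup_IG_I$. As $n/(r-1)\leq d$, the resulting set $K$ has packing dimension $n/(r-1)$.

Let $X$, $V$, $f$ and $g$ be given. In local coordinates, the differential of $(g+\pi)\circ f$ at $x$ is $d(g\circ f)_x+\pi\circ df_x$. This is a $C^{r-1}$ submersion in $(x,\pi)$, because $df_x$ is injective. Hence
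\[
M=\{(x,\pi)\in X\times\R^d\mid j^1((g+\pi)\circ f)(x)\in S^k(X,\R^\ell)\}
\]
is empty or a $C^{r-1}$ manifold of dimension $d+e$. Let $P:M\to\R^d$ be the projection. As in the usual proof of parametric transversality, $\Sigma_k(f,g)$ is the image under $P$ of the set where $\rank dP<d$.

Let $P_I'$ consist of the components of $P$ whose indices are not in $I$. Let $U_I\subset M$ be the open set where $P_I'$ is a submersion, and let $M_I\subset U_I$ be the relatively closed set where $\rank dP=d-\#I$. Then each $P(M_I)$ is $\sigma$-compact, and
\[
\Sigma_k(f,g)=\bigcup_{I\neq\varnothing}P(M_I).
\]
By Lemma~\ref{lem:baire}, it suffices to show that $P(M_I)$ meets every translate of $\R^I$ in a set of $\HH^{s_I}$-measure zero.

We may assume $M_I\neq\varnothing$. The preimage in $U_I$ of such a translate is a fiber $Y$ of $P_I'$. It is a $C^{r-1}$ manifold of dimension $\kappa=e+\#I$. At a point of $Y\cap M_I$, the tangent space of $Y$ equals $\ker dP$, so the derivative of $P|_Y$ vanishes there. Since $\ker dP\subset TX\times\{0\}$, we have $\kappa\leq n$. By \eqref{eq:range}, we also have
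\[
\kappa\leq(\max\{e,0\}+1)\,\#I\leq(r-1)\,\#I.
\]
Thus $\kappa/(r-1)\leq s_I$. If $\kappa\geq1$, Proposition~\ref{prop:federer} gives $\HH^{s_I}(P(Y\cap M_I))=0$. If $\kappa=0$, then $Y$ is countable and the same conclusion holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
If $(n,\ell,r)=(m,1,2)$, apply Proposition~\ref{prop:bounded}. Otherwise $n/(r-1)<m\ell$, so the set $K$ of Theorem~\ref{thm:threshold}~(2) is null. By Baire's theorem, it is contained in no $\Sigma_k(f,g)$.
\end{proof}

We close this section by showing that the smoothness in Theorem~\ref{thm:main} cannot be raised.

\begin{proposition}\label{prop:holder}
There is a compact set $K\subset\R^m$ of Hausdorff dimension zero such that $K\not\subset\Sigma(g)$ for every $C^2$ function $g:\R^m\to\R$ with locally H\"older continuous Hessian.
\end{proposition}

\begin{proof}
Let $\mathcal G_j$ be the set of $C^2$ functions supported in $B(0,j)$ such that $\norm{D^2g}\leq j$ and $\norm{D^2g(x)-D^2g(y)}\leq j\norm{x-y}^{1/j}$. It is compact in the $C^2$ norm, and $\Sigma(g)$ is compact for $g\in\mathcal G_j$.

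For each $j$, every open ball has a finite subset which is contained in no $\Sigma(g)$ with $g\in\mathcal G_j$. Indeed, otherwise take increasing finite subsets with dense union, and corresponding functions in $\mathcal G_j$. A limit $g$ of a subsequence would have the whole ball in $\Sigma(g)$, contrary to Sard's theorem.

Start with one closed ball. At step $j$, choose such a finite set in the interior of each ball of the previous step, and add the center of that ball to it. Around the chosen points take disjoint closed balls inside the previous ones, so small that the sum of the $(1/j)$-th powers of all their diameters is at most $1/j$. The intersection $K$ of the resulting unions has Hausdorff dimension zero and contains all the chosen points.

If the Hessian of $g$ is locally H\"older continuous, then $g_i=\chi(\cdot/i)g$ belongs to $\mathcal G_j$ for all large $j$. Each non-empty relatively open subset of $K$ contains one of the finite sets of step $j$, for all large $j$. Hence $K\cap\Sigma(g_i)$ is nowhere dense in $K$. Since $\Sigma(g)\subset\bigcup_i\Sigma(g_i)$, Baire's theorem completes the proof.
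\end{proof}

\section{An application to height functions}\label{sec:height}

On a closed $C^2$ hypersurface, the height function is a Morse function in almost every direction. This statement also has a converse.

\begin{theorem}\label{thm:height}
Let $m\geq1$, and let $E$ be a compact subset of the unit sphere $\mathbb S^m\subset\R^{m+1}$. Then $E$ has measure zero in $\mathbb S^m$ if and only if there is a $C^2$ embedding $f:\mathbb S^m\to\R^{m+1}$ such that $\ip{\xi}{f}$ is not a Morse function for any $\xi\in E$.
\end{theorem}

\begin{proof}
If $\ip{\xi}{f}$ is not a Morse function, then $\xi$ or $-\xi$ is a critical value of the Gauss mapping, which is of class $C^1$. So the condition implies that $E$ has measure zero.

Conversely, let $E$ have measure zero. For $1\leq i\leq m+1$, the set
\[
E_i=\bigl\{(-\xi_j/\xi_i)_{j\neq i}\bigm|\xi\in E,\ |\xi_i|=\max\nolimits_j|\xi_j|\bigr\}\subset\R^m
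\]
is compact and null. By Proposition~\ref{prop:bounded}, $E_i\subset\Sigma(g_i)$ for a compactly supported $C^2$ function $g_i$. Replacing $g_i$ by $tg_i(\cdot/t)$ does not change $\Sigma(g_i)$, so we may take its support and its values as small as we wish.

Round off the edges of the boundary of $[-1,1]^{m+1}$ to get a smooth sphere. For each $i$, replace a flat disc at the center of the face $\{y_i=1\}$ by the graph of $1+g_i$. The result is a $C^2$ embedded sphere. If $\xi\in E$ corresponds to $a\in E_i$, then the height function on this graph is $\xi_i(1+g_i(x)-\ip{a}{x})$. It has a degenerate critical point.
\end{proof}

\section{Applications to optimization}\label{sec:opt}

The area formula limits the measure of the set of linear perturbations for which an objective function has many nearly degenerate local minimizers. Up to constants, it is the only obstruction, whatever the shape of the set.

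\begin{theorem}\label{thm:opt}
There are $c_2,C>0$, depending only on $m$, with the following property. Let $E\subset B(0,1)\subset\LL(\R^m,\R)$ be a non-empty compact set, $q$ a positive integer and $0<\varepsilon\leq1$. Consider the following condition on a $C^2$ function $g:\R^m\to\R$.
\begin{enumerate}
\item[$(\mathrm M)$] For every $\pi\in E$, the function $g+\pi$ has at least $q$ local minimizers in $B(0,1)$ at which its Hessian is $\varepsilon$ times the identity matrix.
\end{enumerate}
If some $g$ satisfies $(\mathrm M)$, then $q|E|\leq\omega\varepsilon^m$. Conversely, if $q|E|<c_2\varepsilon^m$, then $(\mathrm M)$ holds for a $C^\infty$ function $g$ supported in $B(0,1)$ with $\norm{D^2g}\leq C$.
\end{theorem}

\begin{proof}
For the first assertion, apply the area formula to $\nabla g$ on the subset of $B(0,1)$ where $D^2g$ is $\varepsilon$ times the identity.

For the second, put $c_2=4^{-m}c_1$. Take the block of Lemma~\ref{lem:cover} with $\theta=\varepsilon/4$, and set
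\[
g(x)=h(x)+\frac{\varepsilon}{2}\sum_i\chi\left(\frac{2(x-x_i)}{t}\right)\norm{x-x_i}^2.
\]
The summands are supported in the disjoint balls $B(x_i,t)$, so $\norm{D^2g}\leq C$. On $B(x_i,t/2)$ we have $\nabla g(x)=p_i+\varepsilon(x-x_i)$. Each $a\in E$ lies in $B(p_i,\varepsilon t/4)$ for at least $q$ indices $i$. The corresponding points $x_i+(a-p_i)/\varepsilon\in B(x_i,t/4)$ are the required minimizers.
\end{proof}

Although Lemma~\ref{lem:assign} starts from a convex function, convex objective functions obey a further restriction.

\begin{proposition}\label{prop:convex}
For $m\geq2$, there is a compact set $K\subset\LL(\R^m,\R)$ of packing dimension one such that $K\cap\Sigma(g)$ is meagre in $K$ for every convex $C^2$ function $g:\R^m\to\R$.
\end{proposition}

\begin{proof}
Let $e_1,\ldots,e_m$ be the standard basis. Apply Lemma~\ref{lem:baire} to the union of the segments $[0,e_i]$. Given $g$, let $S_i$ be the set of all $\nabla g(x)$ such that $D^2g(x)\xi=0$ for some $\xi$ with $\xi_i=1$. The sets $S_i$ are $\sigma$-compact and their union is $\Sigma(g)$. It suffices to show that $S_i$ contains no segment parallel to $e_i$.

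Let $a=\nabla g(x)\in S_i$, with $\xi$ as above. By convexity, $g^*(a)=\ip{a}{x}-g(x)$ is finite. For any fixed $\Lambda>0$, as $s\to0$, we have
\begin{align*}
g^*(a+se_i)&\geq\ip{a+se_i}{x+\Lambda s\xi}-g(x+\Lambda s\xi)\\
&=g^*(a)+s\ip{e_i}{x}+\Lambda s^2+o(s^2).
\end{align*}
Hence $s^{-2}\bigl(g^*(a+se_i)+g^*(a-se_i)-2g^*(a)\bigr)\to\infty$. This cannot happen at every point of a segment parallel to $e_i$, since a finite convex function of one variable is twice differentiable almost everywhere.
\end{proof}

\end{document}
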